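\documentclass[a4paper,12pt]{article}
\usepackage[totalwidth=500pt,totalheight=680pt]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Res}{\mathrm{Res}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\pRes}{\mathrm{p\mbox{-}Res}}
\newcommand{\eRes}{\mathrm{e\mbox{-}Res}}
\newcommand{\eCP}{\mathrm{e\mbox{-}CP}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}

\title{Bounded conjunction simulates unary Cutting Planes\\ on embedded parameterized contradictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider parameterized contradictions whose weight bound is embedded by means of the auxiliary variables of Dantchev, Martin and Szeider. On these, $\Res(2)$ fpt-simulates dag-like Cutting Planes with unary coefficients, and $\Res(2d)$ fpt-simulates its semi-algebraic extension of any fixed degree $d$. The hierarchies of bounded conjunction and of bounded degree therefore interleave. The simulation of unary Cutting Planes cannot be reversed, as we show by an $n^{\Omega(k)}$ lower bound.
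\end{abstract}

\section{Introduction}

Parameterized proof complexity, begun in \cite{DMS}, studies proofs that a CNF $\mathcal{F}$ in $n$ variables has no satisfying assignment of weight at most $k$. Its basic question is whether such a proof can have size $f(k)n^{O(1)}$. There are two established ways to tell a refutation system about the weight bound. The first gives it access to all clauses of $k+1$ negated variables, and yields the systems prefixed ``p-''. The second \emph{embeds} the bound in a short CNF with auxiliary variables \cite{DMS}, and we prefix the resulting systems ``e-''. The choice matters: the Pigeonhole principle needs size $n^{\Omega(k)}$ in p-bounded-depth Frege \cite{BGLR}, but is easy for e-Resolution \cite{DMS}. The distinction disappears for \emph{partite} formulae, which themselves assert that each of $k$ blocks has at most one true variable. The direct encoding of a constraint satisfaction problem with $k$ variables, such as $k$-clique, is of this kind.

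The system $\Res(j)$ of Kraj\'{\i}\v{c}ek \cite{Krajicek} extends Resolution by conjunctions of up to $j$ literals. Its parameterized hierarchy was taken up by Dantchev and Martin \cite{DM,DMjournal}, who separate $\pRes(1)$ from $\pRes(2)$ using the relativised Least number principle. There the conjunctions do the same job as in the classical world, which is to attach a relativising predicate to an atom, and the short refutation makes no use of the weight bound. Dantchev and Martin also point to the embedded systems, to which their lower bound method of counting parameterized clauses does not apply. This suggests a question. What can bounded conjunction do when it is combined with a usable weight bound?

Our answer is that it can do arithmetic. Let $\CP(d)$ be the dag-like system of integer polynomial inequalities of degree at most $d$, with sums, products, squares and division with rounding, in which \emph{coefficients are written in unary}. Thus $\CP(1)$ is Cutting Planes with small coefficients, and $\CP(2)$ contains the unary versions of the Lov\'asz--Schrijver systems $\mathrm{LS}$ and $\mathrm{LS}_+$ (see \cite{CCT,LS,GHP}). We prove that an $\eCP(1)$ refutation of size $S$ can be turned into an $\eRes(2)$ refutation of size
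\[
(k\log S)^{O(k^2)}(nS)^{O(1)} \;\leq\; f(k)\,(nS)^{O(1)},
\]
and likewise that $\eRes(2d)$ fpt-simulates $\eCP(d)$ for each fixed $d$. In the other direction, $\CP(j)$ simulates $\Res(j)$ for elementary reasons. Hence a family of parameterized contradictions is easy for some $\eRes(j)$ exactly when it is easy for some $\eCP(d)$. For partite formulae no embedding is needed, and the simulations hold for $\pRes(2d)$ and for ordinary $\Res(2d)$. For general formulae the embedding cannot be dropped, since the Pigeonhole principle has polynomial refutations in $\CP(1)$ \cite{CCT}. We go on to give partite contradictions that have $\Res(2)$ refutations of size $2^{O(k^2)}n^{O(1)}$, but need size $n^{\Omega(k)}$ in $\eCP(1)$. In the order of fpt-simulation, then,
\[
\eRes(1)\leq\eCP(1)<\eRes(2)\leq\eCP(2)\leq\eRes(4)\leq\eCP(4)\leq\cdots
\]
In particular the first two levels of the conjunction hierarchy remain distinct after embedding.

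The device that turns a sum into pairwise constraints is not ours. It descends from Behrend's spheres \cite{Behrend} and their use in multiparty communication \cite{CFL}. The closest work is that of Abboud, Lewi and Williams \cite{ALW}, who reduce $k$-SUM to $k$-clique by splitting numbers into digits and expanding a squared norm; the version that doubles the arity of a hypergraph is in \cite{ABDN}. These reductions show that a sum can be \emph{expressed} by few $2$-CNFs. For a simulation, $\Res(2)$ must also \emph{derive} these expressions and compare them along an inference, with no extension variables for partial sums and no room to examine all $k$ summands at once. That is our contribution. We know of no earlier simulation of a counting system by a level of parameterized $\Res(j)$.

Our lower bound adapts the dag-like lifting argument of \cite{GGKS}, with the dense sets of \cite{GLMWZ}. We replace the table of its index gadget by a small-bias generator in the style of \cite{AGHP}, so that $O(k)$ true variables describe the table. Atserias \cite{Atserias} has announced an $n^{\Omega(k)}$ Resolution lower bound for partite clique formulae; we do not use it, and it does not address $\Res(2)$ or Cutting Planes.

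Section~\ref{sec:prelim} fixes the systems. The simulation is in Section~\ref{sec:sim} and the separation in Section~\ref{sec:sep}. Section~\ref{sec:conc} discusses what is left open.

\section{Preliminaries}
\label{sec:prelim}

A \emph{parameterized contradiction} is a pair $(\mathcal{F},k)$, where $\mathcal{F}$ is a CNF in variables $x_1,\ldots,x_n$ that is false under every assignment with at most $k$ true variables. It is \emph{strong} if $\mathcal{F}$ is unsatisfiable. We assume that $2\leq k\leq n$ and that no clause of $\mathcal{F}$ is a tautology. The embedding of \cite{DMS} is the following set $\mathcal{E}_k$ of clauses.
\[
\begin{array}{cl}
\neg x_i\vee q_{i,1}\vee\ldots\vee q_{i,k} & i\in[n]\\
\neg q_{i,l}\vee\neg q_{i',l} & i\neq i'\in[n],\ l\in[k]
\end{array}
\]
For a refutation system $P$, an e-$P$ refutation of $(\mathcal{F},k)$ is a $P$ refutation of $\mathcal{F}\cup\mathcal{E}_k$. One parameterized system \emph{fpt-simulates} another if, for some computable $f$, whenever $(\mathcal{F},k)$ has a refutation of size $S$ in the second, it has one of size $f(k)(nS)^{O(1)}$ in the first. A system is \emph{fpt-bounded} if it refutes every parameterized contradiction in size $f(k)|\mathcal{F}|^{O(1)}$.

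We call $\mathcal{F}$ \emph{$k$-partite} if its variables are split into $k$ blocks, and it contains $\neg x\vee\neg x'$ for any two distinct variables $x,x'$ of a block. In this case the substitution
\begin{equation}
\label{equ:partite}
q_{i,l}:=x_i \mbox{ if $x_i$ is in block $l$},\qquad q_{i,l}:=\bot \mbox{ otherwise}
\end{equation}
turns each clause of $\mathcal{E}_k$ into $\top$, a clause $\neg x_i\vee x_i$, or a clause of $\mathcal{F}$.

The lines of $\Res(j)$ are disjunctions of \emph{terms}, each a conjunction of at most $j$ literals. From $P\vee t$ and $Q\vee t'$, \emph{$\wedge$-introduction} gives $P\vee Q\vee(t\wedge t')$, if $t\wedge t'$ is a term. From $P\vee\bigvee_i \ell_i$ and $Q\vee\bigwedge_i\neg\ell_i$, \emph{cut} gives $P\vee Q$. \emph{Weakening} adds a term to a line or removes literals from a term. As is usual, we admit the axioms $v\vee\neg v$. The size of a refutation is its number of lines; each of our lines has $n^{O(j)}$ symbols.

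The lines of $\CP(d)$ are inequalities $p\geq0$, where $p$ is a multilinear integer polynomial of degree at most $d$. Products are always reduced by $v^2=v$, and the literal $\neg v$ stands for $1-v$. The initial lines are $\sum_i\ell_i-1\geq0$ for a clause $\bigvee_i\ell_i$ of the formula, the bounds $v\geq0$ and $1-v\geq0$, and the squares $r^2\geq0$ for integer polynomials $r$ with $2\deg r\leq d$. The rules are
\[
\frac{p'\geq0\quad p''\geq0}{p'+p''\geq0},\qquad
\frac{p'\geq0\quad p''\geq0}{p'p''\geq0}\ \ (\deg p'+\deg p''\leq d),\qquad
\frac{cp+e\geq0}{p\geq0}\ \ (c,e\in\ZZ,\ 0\leq e<c).
\]
A refutation ends in $-1\geq0$, and lines may be reused. Its size $S$ is its length with all integers in unary, including each divisor $c$ and the coefficients of each $r$. So $S$ bounds the number of lines, the divisors, and the sum of the absolute values of the coefficients of each polynomial. The following is routine.

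\begin{proposition}
\label{prop:easy}
An $\eRes(j)$ refutation of size $S$ yields an $\eCP(j)$ refutation of size $Sn^{O(j)}$.
\end{proposition}
\begin{proof}
Read a term as the product of its literals, and a line $P$ as the inequality $P\geq1$, where $P$ is now the sum of its terms. An integer polynomial in at most $j$ variables that is non-negative on Boolean values is a non-negative integer combination of terms, and so is derivable. Repeated terms can be contracted: add inequalities $t\geq0$ until all terms have the same multiplicity $c$, and divide $c(P-1)+(c-1)\geq0$ by $c$.

For $\wedge$-introduction, add $tt'-t-t'+1\geq0$ to the two premises and contract. For a cut on $t=\bigwedge_i\neg\ell_i$, eliminate each $\ell_i$ from the first premise by adding $Q+t\geq1$ and $1-\ell_i-t\geq0$, and contract. For weakening, add $t\geq0$, or $t'-t\geq0$ where $t'$ is a subterm of $t$, and contract. The axiom $v\vee\neg v$ becomes $0\geq0$.
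\end{proof}

We describe $\Res(j)$ derivations from the conclusion backwards, as strategies for a Prover who questions an Adversary \cite{Pudlak,DM}. Prover holds a \emph{record}, which is a $j$-CNF, and has three moves.
\begin{enumerate}
\item She may \emph{query} a variable, and add the answer to the record as a unit clause.
\item She may \emph{forget}, by passing to any record each of whose clauses contains a clause of the present one.
\item She may \emph{stop}, if the unit clauses of the record falsify an initial clause, a clause derived earlier, or a clause of the record itself.
\end{enumerate}
A \emph{position} is a record together with the data on which her subsequent play depends. Suppose she has a strategy from the record $\mathcal{R}$, whose $M$ positions form a DAG, and which always stops. Then $\neg\mathcal{R}$ has a $\Res(j)$ derivation of size $Mn^{O(j)}$. Indeed, on negating the records, a query becomes a cut and forgetting becomes weakening. A final position becomes a weakening of an available clause, or of $C\vee\neg C$ for a clause $C$ of the record, and the latter follows from the axioms by $\wedge$-introduction. Note that Adversary is free to change an answer that Prover has forgotten.

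\section{Simulating $\eCP(d)$ in $\eRes(2d)$}
\label{sec:sim}

Fix an $\eCP(d)$ refutation of $(\mathcal{F},k)$, of size $S$. Prover will walk from its last line towards an initial line, always holding a $2d$-CNF which certifies that the current line is false.

\subsection{Pointers and local statements}
\label{sec:pointers}

We would like to view the column $q_{1,l},\ldots,q_{n,l}$ as a pointer $\pi_l\in[n]$. However, a column may be entirely false, and the clause which denies this is too long for a record. We deal with this by induction. For $Z\subseteq[k]$, let
\[
C_Z:=\bigvee_{l\in Z}\bigvee_{i\in[n]}q_{i,l}.
\]
We derive these clauses in order of decreasing $|Z|$, the last of them being the empty clause. So fix $Z$, put $L:=[k]\setminus Z$, and suppose that $C_{Z\cup\{l\}}$ has been derived for each $l\in L$. Prover starts from the record $\neg C_Z$ and never forgets it.

To \emph{read} a pointer $l\in L$, she queries its column. If no variable is true she stops, by $C_{Z\cup\{l\}}$, and as soon as two are true she stops, by $\mathcal{E}_k$. Otherwise just one variable $q_{a,l}$ is true, and we say that $\pi_l=a$.

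A \emph{statement} with \emph{scope} $T\subseteq L$, where $|T|\leq2d$, is a condition on the tuple $\pi_T$. Prover \emph{holds} it if her record has the clause $\bigvee_{l\in T}\neg q_{a_l,l}$ for every $a\in[n]^T$ that violates it. To \emph{inspect} a set $U$ of at most $2d$ pointers, she reads them all. If their values violate a held statement with scope inside $U$, she stops. If not, she may add any statements with scope inside $U$ that these values satisfy, because every clause of such a statement contains one of the negative units just obtained. She then forgets the values. An inspection takes $n^{O(d)}$ positions, and we use it in three ways.
\begin{itemize}
\item She can \emph{learn} a function $\varphi$ of $\pi_U$, that is, come to hold $\varphi=a$ for some $a$ in the range of $\varphi$.
\item She can add any statement with scope inside $U$ that is implied by held statements with scopes inside $U$.
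\item She can stop, if some held statements with scopes inside $U$ are inconsistent.
\end{itemize}
Here and below, ``she can obtain'' means that she does so on every branch on which she has not stopped.

Prover opens as follows. For each $l\in L$ she reads $\pi_l$ and queries $x_{\pi_l}$. If it is true, we call $l$ \emph{on}, and she keeps the clauses $\neg q_{i,l}\vee x_i$, for $i\in[n]$. If it is false, $l$ is \emph{off}, and she keeps the clauses $\neg q_{i,l}\vee\neg x_i$. In both cases she forgets the answers themselves. Next, for each pair $l,l'\in L$, she learns whether $\pi_l=\pi_{l'}$. The opening has at most $2^{k^2}$ outcomes, and she retains the outcome from now on. Let $A$ be the set of pointers that are on, and are not recorded as equal to an earlier pointer that is on. She holds $\pi_l\neq\pi_{l'}$ for all distinct $l,l'\in A$.

\begin{lemma}
\label{lem:trace}
If her record contains $x_i$, Prover can obtain $q_{i,l}$ for some $l\in A$, using $n^{O(1)}$ positions.
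\end{lemma}
\begin{proof}
She queries $q_{i,1},q_{i,2},\ldots$ until some $q_{i,l}$ is true. She stops if there is none, if $l\in Z$, or if $l$ is off. If $l$ is on but outside $A$, she holds $\pi_l=\pi_{l'}$ for some $l'<l$ that is on. By reading $l'$ she obtains $q_{i,l'}$, and she repeats the argument with $l'$.
\end{proof}

We now split each polynomial into local parts. Take the ring of integer polynomials in the $q_{i,l}$ with $l\in L$, subject to
\[
q_{i,l}^2=q_{i,l},\qquad q_{i,l}q_{i',l}=0\ \ (i\neq i'),\qquad q_{i,l}q_{i,l'}=0\ \ (l\neq l'\mbox{ both in }A).
\]
Its non-zero multilinear monomials form a basis. Substitute $\sum_{l\in A}q_{i,l}$ for $x_i$, and $0$ for each $q_{i,l}$ with $l\in Z$. Every variable is sent to an idempotent, so the substitution respects sums and reduced products. For a polynomial $p$, let the \emph{component} $p_T$ be the part of its image made up of the basis monomials whose set of columns is exactly $T$. Then $p_T=0$ for $|T|>\deg p$, and
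\begin{equation}
\label{equ:components}
(p'+p'')_T=p'_T+p''_T,\qquad
(p'p'')_T=\sum_{U\cup U'=T}p'_Up''_{U'},\qquad
(cp+e)_T=cp_T+e_T,
\end{equation}
where $e_\emptyset=e$ and $e_T=0$ otherwise. We regard $p_T$ as an integer function of $\pi_T$, by setting $q_{i,l}$ to $1$ just when $\pi_l=i$. The identities (\ref{equ:components}) hold at every value of $\pi_T$ at which the pointers of $T\cap A$ are distinct.

From now on $T$ and $T'$ range over the subsets of $L$ of size at most $d$. There are at most $K:=(k+1)^d$ of these. Every polynomial of the refutation has $|p_T|\leq k^dS\leq KS$.

\subsection{Signatures}

The value of a line is $\sum_Tp_T$. Prover cannot afford to hold all of the summands, as that might take some $S^K$ positions. She holds inner products of their digits instead.

Let $b:=2K$, and let $D$ be least with $b^D>KS$. Write $p_T=\sum_{t<D}u_{T,t}b^t$, where the $u_{T,t}$ are the base-$b$ digits of $|p_T|$, each multiplied by the sign of $p_T$. The vector $u_T\in\ZZ^D$ is a function of $\pi_T$. A \emph{signature} of $p$ consists of a vector $s\in\ZZ^D$ with all $|s_t|\leq K(b-1)$, and of statements
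\begin{equation}
\label{equ:sig}
\langle u_T,u_{T'}\rangle=\Gamma_{T,T'},\qquad \langle u_T,s\rangle=\gamma_T\qquad\mbox{for all }T,T',
\end{equation}
whose right-hand sides are integers satisfying
\begin{equation}
\label{equ:sphere}
\sum_{T,T'}\Gamma_{T,T'}=\sum_T\gamma_T=\|s\|^2.
\end{equation}
Its \emph{value} is $v:=\sum_{t<D}s_tb^t$, so $|v|\leq Kb^D$. The scopes in (\ref{equ:sig}) have size at most $2d$. Any pointers that satisfy the signature have $\|\sum_Tu_T-s\|^2=0$, and hence $\sum_Tp_T=v$; this is the squaring trick of \cite{ALW}. The next two lemmas show that Prover can put this fact to use, although she never sees all the pointers together.

Both rest on a procedure which we call a \emph{scan} of $p$, with respect to a vector $s$ and a modulus $\mu$. It has rounds $t=0,\ldots,D-1$. In round $t$, Prover learns the digit $u_{T,t}$ for every $T$; let the answer be $a_{T,t}$. She then adds, for all $T$ and $T'$, the statements
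\begin{align*}
\sum_{h\leq t}u_{T,h}u_{T',h}&=\sum_{h\leq t}a_{T,h}a_{T',h},\\
\sum_{h\leq t}u_{T,h}s_h&=\sum_{h\leq t}a_{T,h}s_h,\\
\sum_{h\leq t}u_{T,h}b^h&\equiv\sum_{h\leq t}a_{T,h}b^h\pmod\mu.
\end{align*}
Each of these is implied by its predecessor from round $t-1$ (trivial when $t=0$) together with $u_{T,t}=a_{T,t}$ and $u_{T',t}=a_{T',t}$. So an inspection of $T\cup T'$ suffices to add it. She ends the round by forgetting the predecessors and the digits.

Her position retains the right-hand sides, the last of them only modulo $\mu$, and does not retain the individual answers. Each play of a scan determines vectors $a_T\in\ZZ^D$. Adversary may move the pointers between inspections, so these need not be the digits arising from any one assignment. We use only that they are integer vectors with entries less than $b$ in absolute value.

\begin{lemma}
\label{lem:acquire}
With one scan, Prover can obtain a signature of $p$.
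\end{lemma}
\begin{proof}
She takes $\mu:=1$ and chooses $s$ as she goes, setting $s_t:=\sum_Ta_{T,t}$ once she has the answers of round $t$. At the end she holds (\ref{equ:sig}) with $\Gamma_{T,T'}=\langle a_T,a_{T'}\rangle$ and $\gamma_T=\langle a_T,s\rangle$. Since $s=\sum_Ta_T$, we have (\ref{equ:sphere}).
\end{proof}

\begin{lemma}
\label{lem:audit}
Suppose Prover holds a signature of $p$ of value $v$, and statements $p_T\equiv\rho_T\pmod\mu$ for all $T$, where $\sum_T\rho_T\not\equiv v\pmod\mu$. Then she can stop after one scan and one further inspection.
\end{lemma}
\begin{proof}
Keeping these statements, she scans $p$ with respect to $\mu$ and the vector $s$ of the signature. She now holds an old and a new statement about each of the functions $\langle u_T,u_{T'}\rangle$, $\langle u_T,s\rangle$ and $p_T\bmod\mu$. If some pair disagrees, she inspects its scope and stops.

Suppose that some play ends with all pairs in agreement. By (\ref{equ:sphere}), the vectors $a_T$ of that play satisfy
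\[
\Big\|\sum_Ta_T-s\Big\|^2=\sum_{T,T'}\Gamma_{T,T'}-2\sum_T\gamma_T+\|s\|^2=0.
\]
So $\sum_Ta_T=s$, and $\sum_T\rho_T\equiv\sum_T\sum_ta_{T,t}b^t=v\pmod\mu$, contrary to hypothesis. Hence there is no such play.
\end{proof}

\subsection{Upper bound: A strategy for Prover}

At the start of each stage, Prover is at a line $p\geq0$ and holds a signature of $p$ whose value $v$ is negative. She begins by applying Lemma~\ref{lem:acquire} to the last line. All components of $-1$ are constant, so the answers are forced and $v=-1$. In each stage she will stop or move to an earlier line. We use the standard fact that a non-zero integer $\Delta$ has a non-divisor $\mu=O(1+\log|\Delta|)$.

\medskip
\noindent\emph{Derived lines and squares.} In these cases one of the equations
\[
p=p'+p'',\qquad p=p'p'',\qquad p'=cp+e,\qquad p=r^2
\]
holds, where $p'\geq0$ and $p''\geq0$ are the premises. Prover obtains a signature of each of the other polynomials in the equation.

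Suppose that the values of the signatures satisfy the same equation. As $v<0$, the line is not a square, and some premise has a negative value; for division this is because $cv+e\leq e-c<0$. She moves to that premise and forgets the other signatures.

Suppose that they do not. The two sides differ by $(KS)^{O(1)}$, so the equation between the values fails modulo some $\mu=O(\log(KS))$. Prover learns the residue modulo $\mu$ of every component of each polynomial involved. If these residues violate the relevant identity of (\ref{equ:components}) at some $T$, she inspects $T$ and stops: the values read must violate either one of the residue statements or one of the statements $\pi_l\neq\pi_{l'}$ with $l,l'\in T\cap A$. Otherwise we may sum the identity over $T$, and find that the total residues of the polynomials do satisfy the equation modulo $\mu$. (For a product or a square, no term is lost in the summation. Components that are identically zero have residue zero, and all other pairs $U,U'$ have $|U\cup U'|\leq d$.) Therefore the total residue of one of the polynomials differs, modulo $\mu$, from the value of its signature. She stops by Lemma~\ref{lem:audit}.

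\medskip
\noindent\emph{Clauses and bounds.} Here $p$ is linear, $p_\emptyset$ is a constant, and each $p_l:=p_{\{l\}}$ takes values in $\{-1,0,1\}$. Prover learns every $p_l$. If $p_\emptyset$ and the answers do not add up to $v$, she weakens these statements to congruences for a suitable $\mu=O(\log(KS))$, and applies Lemma~\ref{lem:audit}. So assume that they add up to $v$, which is negative.

A clause of $\mathcal{E}_k$ has image $\sum_{l\in L\setminus A}q_{i,l}$, or $1-q_{i,l}-q_{i',l}$, or $1$. In each case the least values of the components have a non-negative sum, so $p$ is none of these. The same argument excludes the bounds $q_{i,l}\geq0$, $1-q_{i,l}\geq0$ and $x_i\geq0$. If $p=1-x_i$, then she holds $\pi_l=i$ and $\pi_{l'}=i$ for two distinct $l,l'\in A$; she inspects $\{l,l'\}$ and stops.

There remains a clause $C$ of $\mathcal{F}$, say with $\nu$ negative literals. Then $p_\emptyset=\nu-1$, and $p_l=0$ for $l\notin A$. For $l\in A$, the value of $p_l$ is $1$, $-1$ or $0$ according as $x_{\pi_l}$ occurs in $C$ positively, negatively or not at all. Let $A^+$ and $A^-$ be the sets of pointers whose answers were $1$ and $-1$. From $v<0$ we get $|A^-|\geq\nu+|A^+|$, and in particular $\nu\leq k$. Prover reads the pointers of $A^-$ and keeps their values. Each is confined to $\nu$ values, so this gives at most $k^k$ cases. If two values coincide, she stops. Otherwise $|A^-|=\nu$ and $A^+=\emptyset$, and the pointers of $A^-$ name all the variables that occur negatively in $C$.

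She now queries the variables of $C$ in turn. If $x_i$ occurs negatively and is answered false, then a held clause $\neg q_{i,l}\vee x_i$ is falsified. If $x_i$ occurs positively and is answered true, then Lemma~\ref{lem:trace} gives her $q_{i,l}$ for some $l\in A$; but $l\notin A^+$, so her statement about $p_l$ includes the unit $\neg q_{i,l}$. If neither ever happens, then $C$ is falsified. In all cases she stops.

\medskip
It remains to count positions. There are at most $2^{k+k^2}$ choices for $Z$ and the outcome of the opening, and at most $S$ for the current line. Within a stage, a position is determined by the following data.
\begin{itemize}
\item At most three vectors $s$, of which one may be incomplete. For each there are at most $(2Kb)^D=b^{2D}\leq(bKS)^2$ possibilities.
\item A list of $O(K^2)$ integers: the right-hand sides of the signatures and of the current scan, the digits of the current round, the modulus, and the residues or values learnt. Each is of absolute value $O(DKb^2+\log(KS))$, which is $(K\log S)^{O(1)}$.
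\item At a clause of $\mathcal{F}$, one of at most $k^k$ cases.
\item The point reached in the procedure, including the state of the current inspection or sequence of queries. This gives $(KD)^{O(1)}n^{O(d)}$ possibilities.
\end{itemize}
Every move advances the procedure or passes to an earlier line, so the positions form a DAG. On multiplying these bounds, and noting that $(\ln S)^c\leq c!\,S$ for every positive integer $c$, we arrive at our main result.

\begin{theorem}
\label{thm:sim}
Let $d\geq1$ and $K=(k+1)^d$. If $(\mathcal{F},k)$ has an $\eCP(d)$ refutation of size $S$, with coefficients in unary, then it has an $\eRes(2d)$ refutation of size
\[
(K\log S)^{O(K^2)}\,S^{O(1)}\,n^{O(d)},
\]
where the implied constants are absolute. In particular, for each fixed $d$, $\eRes(2d)$ fpt-simulates $\eCP(d)$.
\end{theorem}

\noindent Together with Proposition~\ref{prop:easy}, this characterises the power of bounded conjunction.

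\begin{corollary}
\label{cor:equiv}
A family of parameterized contradictions has refutations of size $f(k)n^{O(1)}$ in $\eRes(j)$, for some fixed $j$ and computable $f$, if and only if it has such refutations in $\eCP(d)$, with unary coefficients, for some fixed $d$.
\end{corollary}

\noindent Since $\Res(j)$ is closed under substituting variables and constants for variables, (\ref{equ:partite}) removes the embedding when $\mathcal{F}$ is partite.

\begin{corollary}
\label{cor:partite}
If a $k$-partite CNF has a $\CP(d)$ refutation of unary size $S$, then it has an ordinary $\Res(2d)$ refutation, and so a $\pRes(2d)$ refutation, within the bound of Theorem~\ref{thm:sim}. On $k$-partite CNFs with $k=O(\sqrt{\log n/\log\log n})$, $\Res(2)$ polynomially simulates Cutting Planes with unary coefficients.
\end{corollary}

\section{Separating $\eCP(1)$ and $\eRes(2)$}
\label{sec:sep}

By \cite{BW}, for every large $m$ there is an unsatisfiable $3$-CNF $\Psi$, with variables $z_1,\ldots,z_m$ and $O(m)$ clauses, each of whose Resolution refutations has width $\Omega(m)$. Fix an integer $w=\Omega(m)$, with $1\leq w\leq m$, such that $\Psi$ has no refutation of width at most $3w$. For a clause $C$ of $\Psi$, let $I(C)$ be the set of indices of its variables.

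Let $\FF$ be a field of characteristic two and of size $N\geq2^{10m}$, with trace $\Tr:\FF\to\FF_2$. We view $y\in\mathcal{Y}:=\FF^{5m}$ as the polynomial $y(\omega)=\sum_{t<5m}y_t\omega^t$. For $\eta=(\lambda,\omega)\in\FF^2$ and $c\in\FF$, put $h_t(\eta,c):=\Tr(\lambda\omega^tc)$. For $\xi\in\mathcal{X}:=(\FF^2)^m$, with $\xi_i=(\lambda_i,\omega_i)$, define $z(\xi,y)\in\FF_2^m$ by
\[
z_i(\xi,y):=\sum_{t<5m}h_t(\xi_i,y_t)=\Tr(\lambda_i\,y(\omega_i)).
\]
The \emph{Evaluation Principle} $\EP_{m,N}$ asserts that $z(\xi,y)$ satisfies $\Psi$. Its variables $X_{i,\eta}$ and $Y_{t,c}$ stand for $\xi_i=\eta$ and $y_t=c$. Its clauses are
\[
\begin{array}{cl}
\bigvee_{\eta\in\FF^2}X_{i,\eta} & i\in[m]\\
\neg X_{i,\eta}\vee\neg X_{i,\eta'} & i\in[m],\ \eta\neq\eta'\\
\bigvee_{c\in\FF}Y_{t,c} & 0\leq t<5m\\
\neg Y_{t,c}\vee\neg Y_{t,c'} & 0\leq t<5m,\ c\neq c'
\end{array}
\]
together with
\begin{equation}
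\label{equ:lifted}
\bigvee_{i\in I(C)}\neg X_{i,\eta_i}\ \vee\ \bigvee\{Y_{t,c}: h_t(\eta_i,c)\neq\beta_{i,t}\mbox{ for some }i\in I(C)\}
\end{equation}
for each clause $C$ of $\Psi$, all $\eta_i\in\FF^2$, and all $\beta_{i,t}\in\FF_2$ such that $z_i:=\sum_t\beta_{i,t}$ falsifies $C$.

The assignment described by $(\xi,y)$ falsifies (\ref{equ:lifted}) just when $\xi_i=\eta_i$ and $h_t(\xi_i,y_t)=\beta_{i,t}$ for all $i\in I(C)$ and all $t$. So it falsifies some clause arising from $C$ exactly when $z(\xi,y)$ falsifies $C$. Hence $\EP_{m,N}$ is unsatisfiable. It is $k$-partite for $k:=6m$, and it has $n=mN^2+5mN\leq N^3$ variables and $n^{O(1)}$ clauses.

\subsection{Lower bound: $\EP_{m,N}$ is hard for $\eCP(1)$}

Following the plan of \cite{GGKS}, we turn a small refutation of $\EP_{m,N}$ into a narrow refutation of $\Psi$. Call a non-empty $P\subseteq\mathcal{X}$ \emph{dense outside} $I\subseteq[m]$ if its members agree on $I$ and, for each non-empty $J\subseteq[m]\setminus I$, no value of $\xi_J$ is taken by more than a fraction $N^{-3|J|/2}$ of $P$.

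\begin{lemma}
\label{lem:dense}
Every $U\subseteq\mathcal{X}$ with $|U|\geq N^{2m-w/2}$ has a subset that is dense outside some $I$ with $|I|\leq w$.
\end{lemma}
\begin{proof}
Take $I$ maximal such that some value of $\xi_I$ is taken by at least a fraction $N^{-3|I|/2}$ of $U$; the empty set has this property. Let $P$ consist of the members of $U$ with that value. By maximality, $P$ is dense outside $I$. Finally, $N^{2m-2|I|}\geq|P|\geq N^{2m-w/2-3|I|/2}$ gives $|I|\leq w$.
\end{proof}

\begin{lemma}
\label{lem:range}
Let $P$ be dense outside $I$, and let $V\subseteq\mathcal{Y}$ have $|V|\geq N^m$. There is $\xi\in P$ such that, as $y$ ranges over $V$, $z(\xi,y)$ takes every possible value on the co-ordinates outside $I$.
\end{lemma}
\begin{proof}
For non-empty $J\subseteq[m]\setminus I$, let $B_J(\xi):=\Ex_{y\in V}(-1)^{\sum_{i\in J}z_i(\xi,y)}$, which depends only on $\xi_J$. If $y\neq y'$, then
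\[
\Ex_{\lambda,\omega}(-1)^{\Tr(\lambda(y-y')(\omega))}=\Pr_\omega[y(\omega)=y'(\omega)]\leq5m/N.
\]
Expanding the square, the mean of $B_J^2$ over $\mathcal{X}$ is therefore at most $|V|^{-1}+(5m/N)^{|J|}$. A value of $\xi_J$ is at most $N^{|J|/2}$ times as likely in $P$ as in $\mathcal{X}$, and so
\[
\Ex_{\xi\in P}B_J(\xi)^2\leq N^{|J|/2}\big(N^{-m}+(5m/N)^{|J|}\big)\leq10m/\sqrt N<4^{-m}.
\]
Thus $\Ex_{\xi\in P}|B_J(\xi)|<2^{-m}$, and some $\xi\in P$ has $\sum_J|B_J(\xi)|<1$. By Fourier inversion, for this $\xi$ and uniform $y\in V$, each value outside $I$ has probability at least $2^{|I|-m}(1-\sum_J|B_J(\xi)|)>0$.
\end{proof}

Suppose that $(\EP_{m,N},k)$ has an $\eCP(1)$ refutation $p_1\geq0,\ldots,p_R\geq0$, of size $S$ with $6S^2\leq N^{w/2}$. We evaluate its lines at the assignments described by pairs $(\xi,y)$, extended to the auxiliary variables by (\ref{equ:partite}). These satisfy all initial lines other than those from (\ref{equ:lifted}). Each variable depends only on $\xi$ or only on $y$, so $p_\tau=f_\tau(\xi)+g_\tau(y)$, where $f_\tau$ and $g_\tau$ take integer values in $[-S,S]$. We first prune both $\mathcal{X}$ and $\mathcal{Y}$.

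Put $\mathcal{X}_0:=\mathcal{X}$. Given $\mathcal{X}_{\tau-1}$, split it according to the value of $f_\tau$. From each part, repeatedly remove a subset given by Lemma~\ref{lem:dense}, until fewer than $N^{2m-w/2}$ members remain. Call the removed subsets \emph{$\tau$-pieces}, and let $\mathcal{X}_\tau$ be their union. Each piece comes with its set $I$, of size at most $w$. In total we lose at most $S(2S+1)N^{2m-w/2}\leq|\mathcal{X}|/2$ members. Hence $\mathcal{X}_R$ is dense outside $\emptyset$, as $2N^{-2|J|}\leq N^{-3|J|/2}$ for non-empty $J$.

A \emph{cell} is a set of the form $\{y:g_\tau(y)=v,\ z_I(\xi,y)=\alpha\}$, where $\tau\leq R$, $|v|\leq S$, $\xi\in\mathcal{X}$, $I\subseteq[m]$ and $\alpha\in\FF_2^I$. There are at most $S(2S+1)N^{2m}3^m\leq N^{4m}/2$ cells. Starting from $\mathcal{Y}$, while some cell has at least one but fewer than $N^m$ surviving members, delete those members. No cell is used twice, so the set $\mathcal{Y}^*$ of survivors has size at least $N^{5m}/2$. Every cell that meets $\mathcal{Y}^*$ does so in at least $N^m$ points.

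Call $\alpha\in\FF_2^I$ a \emph{$\tau$-witness} if there are a $\tau$-piece $P$ with set $I$, and $\xi\in P$ and $y\in\mathcal{Y}^*$, such that $p_\tau(\xi,y)<0$ and $z_I(\xi,y)=\alpha$. Write $\neg\alpha$ for the clause on the variables indexed by $I$ that $\alpha$ falsifies.

\begin{lemma}
\label{lem:narrow}
If $\alpha$ is a $\tau$-witness, then $\neg\alpha$ has a Resolution derivation from $\Psi$, with weakening, of width at most $3w$.
\end{lemma}
\begin{proof}
We use induction on $\tau$. Take $P$, $I$, $\xi$ and $y$ as in the definition, and let
\[
V:=\{y'\in\mathcal{Y}^*:g_\tau(y')=g_\tau(y),\ z_I(\xi,y')=\alpha\}.
\]
This contains $y$, so $|V|\geq N^m$. Both $f_\tau$ and the co-ordinates in $I$ are constant on $P$. So $p_\tau<0$ and $z_I=\alpha$ throughout $P\times V$. By Lemma~\ref{lem:range} there is $\xi^*\in P$ such that every total extension of $\alpha$ is $z(\xi^*,y')$ for some $y'\in V$.

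If line $\tau$ is initial, it is a clause (\ref{equ:lifted}) arising from some $C$. Then every total extension of $\alpha$ falsifies $C$, and so $\neg\alpha$ is a weakening of $C$.

Otherwise let $\tau',\tau''<\tau$ be its premises, possibly equal. As the sets $\mathcal{X}_\tau$ decrease, $\xi^*$ lies in a $\tau'$-piece and in a $\tau''$-piece, say with sets $I'$ and $I''$. Let $\alpha^+$ be any extension of $\alpha$ to $I\cup I'\cup I''$, and choose $y'\in V$ such that $z(\xi^*,y')$ extends $\alpha^+$. By soundness, one of the premises is false at $(\xi^*,y')$. So $\alpha^+$ extends a witness for that premise, and $\neg\alpha^+$ is derivable by induction and weakening. Resolving these clauses on the variables indexed by $(I'\cup I'')\setminus I$ gives $\neg\alpha$, in width at most $3w$.
\end{proof}

To finish, apply Lemma~\ref{lem:range} to $\mathcal{X}_R$ and $\mathcal{Y}^*$. It gives $\xi\in\mathcal{X}_R$ for which $z(\xi,y)$ takes all values as $y$ ranges over $\mathcal{Y}^*$. Let $I$ be the set of the $R$-piece containing $\xi$. Since $p_R=-1$, every $\alpha\in\FF_2^I$ is an $R$-witness. Resolving all the clauses $\neg\alpha$, and eliminating weakening, we refute $\Psi$ in width at most $3w$. This is impossible, so $6S^2>N^{w/2}\geq n^{w/6}$. With Proposition~\ref{prop:easy}, we obtain the following.

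\begin{theorem}
\label{thm:lower}
Let $m$ be sufficiently large, let $k=6m$, and let $N\geq2^{10m}$ be a power of two. Every refutation of the strong parameterized contradiction $(\EP_{m,N},k)$ in $\eCP(1)$ with unary coefficients, or in $\eRes(1)$, has size $n^{\Omega(k)}$.
\end{theorem}

\noindent The exponent is optimal up to a constant factor, since Prover may read all $k$ blocks.

\subsection{Upper bound: a $\Res(2)$ refutation of $\EP_{m,N}$}

\begin{proposition}
\label{prop:upper}
$\EP_{m,N}$ has a $\Res(2)$ refutation of size $2^{O(k^2)}n^{O(1)}$.
\end{proposition}
\begin{proof}
The first four groups of clauses let Prover treat the $\xi_i$ and $y_t$ as pointers, to be read and inspected as in Section~\ref{sec:pointers}. She learns the $5m^2$ bits $h_t(\xi_i,y_t)$, each of which depends on two pointers. Let the answers be $\beta_{i,t}$, and let $C$ be a clause of $\Psi$ falsified by $z_i:=\sum_t\beta_{i,t}$. She reads the at most three pointers $\xi_i$ with $i\in I(C)$, and keeps their values $\eta_i$. Then she queries the variables $Y_{t,c}$ of the corresponding clause (\ref{equ:lifted}). If one is true, a held clause $\neg X_{i,\eta_i}\vee\neg Y_{t,c}$ is falsified. If none is true, (\ref{equ:lifted}) is falsified.
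\end{proof}

\begin{corollary}
$\eRes(2)$ is not fpt-simulated by $\eCP(1)$ with unary coefficients, nor by $\eRes(1)$.
\end{corollary}

\section{Concluding remarks}
\label{sec:conc}

We have not separated $\eRes(j)$ from $\eRes(j+1)$ for any $j\geq2$, and Theorem~\ref{thm:sim} indicates why lower bounds for these systems are harder to come by than for $\pRes(j)$. A proof that $\eRes(2d)$ is not fpt-bounded would show that the dag-like system $\CP(d)$ is not polynomially bounded. Lower bounds for dag-like $\mathrm{LS}_+$ are very recent \cite{Sheshadri}, and we know of no published ones for $\CP(d)$ with $d$ an arbitrary constant. The interleaving also shows that some $\eRes(j)$ fpt-simulates all the others if and only if some $\eCP(d)$ does so for its own hierarchy.

It is natural to ask whether conjunctions are needed at all in order to simulate $\eCP(1)$. They are needed for a simulation that, like ours, covers the assignments falsifying a line by records implying that it is false. For some $c$, at least $n^{k-1}/k$ points of $[n]^k$ have $\sum_l\pi_l=c$. A $1$-CNF on the pointers defines a product set. If such a set contains two of these points, it contains their co-ordinatewise maximum, whose sum exceeds $c$. So it takes at least $n^{k-1}/k$ such records to express $\sum_l\pi_l\leq c$. This does not rule out other simulations, but we conjecture that $\eRes(1)$ does not fpt-simulate $\eCP(1)$.

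Finally, our bound is polynomial in the magnitude of the coefficients, because a signature stores the value of a line. We do not know whether any $\eRes(j)$ fpt-simulates embedded Cutting Planes with coefficients written in binary.

\end{document}
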